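# Which non-intersecting diffusions have a Christoffel-Darboux formula?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ non-intersecting paths of a one-dimensional diffusion with smooth time-independent coefficients, with $p$ starting points and $q$ endpoints inside the state space. For any function $\theta$, the correlation kernel multiplied by $\theta(x)-\theta(y)$ is a sum of $2n$ products. Suppose that a single term can be saved, for one choice of points and multiplicities, one smooth non-constant $\theta$, and an interval of times. We prove that the generator is then conjugate to a rational Schrödinger operator from one of two families, which we call Hermite type and Laguerre type. Conversely, these operators lead to multiple orthogonal polynomials of mixed type, and to formulas with at most $r(p+q)$ terms, where $r$ depends only on the operator. For exceptional Hermite diffusions whose Wronskian has simple zeros we find the least possible number of terms at generic times.

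## 1. Introduction

Daems and Kuijlaars [6] introduced multiple orthogonal polynomials of mixed type to describe $n$ non-intersecting Brownian motions with $p$ starting points and $q$ endpoints. They found a Christoffel-Darboux formula for the correlation kernel, of the form
$$(\theta(x)-\theta(y))K(x,y)=\sum_{j=1}^N f_j(x)g_j(y), \tag{1.1}$$
with $\theta(x)=x$ and $N=p+q$. Since $N$ does not grow with $n$, the model has a Riemann-Hilbert problem of fixed size.

As is pointed out in [6], the Karlin-McGregor theorem applies to every one-dimensional diffusion, whereas the simplification for coinciding points uses the Gaussian transition density. A second example was found later. Squared Bessel paths need two weights for each positive starting point or endpoint [7, 16], and for Bessel paths one has to take $\theta(x)=x^2$. In this paper we determine all diffusions for which there is such a formula.

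A formula (1.1) with $N=2n$ always exists. In sections 3–5 we assume only that $N<2n$ for one configuration and for a set of times with an accumulation point in $(0,1)$. Here $\theta$ may be any smooth non-constant function that is independent of time. We show that this determines the form of the state space, the potential and the boundary condition (Theorem 5.3). In section 6 we prove the converse, and we study how short the formula can be. Section 7 translates the results to diffusions. Table 1 gives a summary.

| Paths | Variable $\theta$ | Terms per point |
|---|---|---|
| Brownian, Ornstein-Uhlenbeck | $x$ | $1$ |
| Bessel, radial Ornstein-Uhlenbeck | $x^2$ | $2$ |
| exceptional Hermite, $\ell$ simple zeros | rational, complex valued | $1+\ell/2$ |
| other Hermite or Laguerre type | polynomial | bounded |
| all others | any | the multiplicity of the point |

*Table 1. Number of terms in (1.1), at generic times, for each interior starting point or endpoint of large multiplicity. The first three counts are optimal.*

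The closest classification that we know is the solution of the bispectral problem by Duistermaat and Grünbaum [8]. The alternative in Lemma 4.2 and the use of iterated commutators come from their work. Commutator identities for exceptional Hermite and Laguerre operators are studied in [2], and the related recurrence relations in [11]. Our hypothesis supplies no commutator identity. It concerns the heat kernel at finitely many starting points, and neither $\theta$ nor the potential is assumed to be analytic.

Iliev [12] characterized the potentials with a terminating heat expansion. Kuznetsov and Yuan [17] classified the rational extensions of the Ornstein-Uhlenbeck process that are solvable by polynomials. Their diffusions reappear here without any assumption of rationality or solvability.

## 2. The kernel and its Christoffel-Darboux formulas

### 2.1 The kernel

Let $I$ be an open interval and let $V\in C^\infty(I)$ be real. Throughout,
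$$L=\tfrac12\partial_x^2-V(x)$$
is self-adjoint on $L^2(I)$, has separated boundary conditions, and is bounded above. We use the same letter for the differential expression. The kernel $k_t(a,x)$ of $e^{tL}$ is smooth and symmetric, and all its derivatives are analytic in $t>0$.

A *configuration* consists of distinct points $a_1,\dots,a_p\in I$ with multiplicities $n_i$ and distinct points $b_1,\dots,b_q\in I$ with multiplicities $m_i$, where $\sum n_i=\sum m_i=n$. Put
$$F_t=\operatorname{span}\{\partial_a^jk_t(a_i,\cdot):0\le j<n_i\},\qquad G_t=\operatorname{span}\{\partial_b^jk_{1-t}(b_i,\cdot):0\le j<m_i\}.$$
Both spaces have dimension $n$, because $e^{tL}$ is injective on compactly supported distributions.

We call the configuration *normal* if $F_t\cap G_t^\perp=\{0\}$. By the semigroup property this does not depend on $t\in(0,1)$. As in [6], there are then biorthogonal bases $\phi_j$ of $F_t$ and $\psi_j$ of $G_t$, and we set
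$$K_t(x,y)=\sum_{j=1}^n\phi_j(x)\psi_j(y).$$

### 2.2 The number of terms

Let $\theta:I\to\mathbb C$ be smooth and non-constant. We write $N(\theta,t)$ for the least $N$ such that $K_t$ satisfies (1.1). Clearly $N(\theta,t)\le2n$. For a finite-dimensional space $F$ of functions let
$$d(F)=\dim(F+\theta F)-\dim F.$$

**Lemma 2.1.** *We have $N(\theta,t)\ge d(F_t)+d(G_t)$, with equality if $\theta F_t$ and $\theta G_t$ lie in $L^2(I)$.*

*Proof.* The left side of (1.1) is the bilinear product of the vectors $(\theta\phi,-\phi)(x)$ and $(\psi,\theta\psi)(y)$ in $\mathbb C^{2n}$. Their values span spaces of dimensions $n+d(F_t)$ and $n+d(G_t)$. Sylvester's rank inequality gives the lower bound. For the upper bound, write
$$\theta K-K\theta=(1-K)\theta K-K\theta(1-K).$$
Since $1-K$ annihilates $F_t$, the first term has rank at most $d(F_t)$. By transposition the second has rank at most $d(G_t)$. $\square$

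The dimension of $F_t+\theta F_t$ is detected by determinants of point values, which are analytic in $t$. Hence $d(F_t)$ takes its maximal value outside a discrete subset of $(0,\infty)$. Sections 3–5 draw the consequences of the hypothesis
$$d(F_t)<n\quad\text{for every }t>0. \tag{H}$$

### 2.3 Operators of Hermite and Laguerre type

A pole $x_0\in\mathbb C$ of a rational potential is called *apparent*, with index $h\in\{1,2,\dots\}$, if
$$V(x_0+z)=\frac{h(h+1)}{2z^2}+O(1),\qquad V(x_0+z)-V(x_0-z)=O(z^{2h+1}).$$
This is the condition of [8] for trivial monodromy.

**Definition 2.2.** The operator $L$ is of *Hermite type* if $I=\mathbb R$, $V$ is rational, $V=O(x^2)$ at infinity, and all poles of $V$ are apparent.

It is of *Laguerre type* if, after a translation and possibly a reflection, the following hold.

1. $I=(0,\infty)$, and $V$ is even, rational, and $O(x^2)$ at infinity.
2. $V$ has at most a double pole at $0$, and all other poles are apparent.
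3. The solution of $L\chi=0$ that satisfies the boundary condition at $0$ is $x^\mu f(x)$, where $\mu>-\frac12$ and $f$ is even and analytic near $0$ with $f(0)\ne0$.

At a limit point endpoint, satisfying the boundary condition means being square integrable near that endpoint.

## 3. The short time expansion

We use the classical expansion
$$k_t(a,x)\sim\frac{e^{-(x-a)^2/2t}}{\sqrt{2\pi t}}\sum_{m\ge0}u_m(a,x)t^m,\qquad t\to0. \tag{3.1}$$
It holds locally uniformly on $I\times I$ and may be differentiated [13]. By finite propagation speed [4], the ends of $I$ contribute only exponentially small relative errors. The coefficients are smooth and symmetric, $u_0=1$, and
$$(m+(x-a)\partial_x)u_m=L_xu_{m-1}. \tag{3.2}$$

Introduce the formal series
$$T=t\log\sum_m u_mt^m=\sum_{m\ge2}T_mt^m,\qquad \xi=x+\partial_aT=x+\sum_{m\ge2}\xi_mt^m,$$
and $e_j=(t\partial_a+\xi)^j1$. Then $(t\partial_a+a)^jk_t\sim e_jk_t$. If $W'=V$, then
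$$\xi_2=\frac{V(a)}{x-a}-\frac{W(x)-W(a)}{(x-a)^2}. \tag{3.3}$$
We have $e_j=x^j+jx^{j-1}\xi_2t^2+O(t^3)$. For every $m\ge2$, the coefficient of $t^m$ in $e_j$ is $jx^{j-1}\xi_m$ plus a polynomial in $x$, the $\xi_l$ with $l<m$, and their $a$-derivatives.

A *formal relation* at $a\in I$ on an interval $U$ is an identity
$$\sum_{j}\big(\beta_j(t)-\theta(x)\alpha_j(t)\big)e_j(a,x,t)=0,\qquad x\in U, \tag{3.4}$$
with finitely many $\alpha_j,\beta_j\in\mathbb C[[t]]$, not all zero at $t=0$. Write $\sum_j\alpha_jx^j=\sum_m A_m(x)t^m$, and define $B_m$ from the $\beta_j$ in the same way.

The constant term of (3.4) is $B_0=\theta A_0$. Hence $A_0\neq0$ and $B_0'-\theta A_0'=\theta'A_0$. The coefficient of $t^2$ therefore gives
$$\theta'A_0\,\xi_2=\theta A_2-B_2. \tag{3.5}$$
Similarly, the coefficient of $t^m$ expresses $\theta'A_0\xi_m$ as a polynomial in $x$, $\theta$ and the $\partial_a^i\xi_l$ with $l<m$.

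**Lemma 3.1.** *If (H) holds, then $\theta$ and $W$ are rational, and there is a formal relation at one of the $a_i$.*

*Proof.* For every $t$ there is a linear relation on $I$ between the functions $(t\partial_a+a)^jk_t|_{a=a_i}$, $j<n_i$, and their products with $\theta$. Let $M_i(t)$ be the largest modulus of a coefficient belonging to $a_i$, normalized so that $\max_iM_i=1$. Along a sequence $t\to0$ we have $t\log M_i\to c_i\in[-\infty,0]$ with $\max_i c_i=0$.

After removing finitely many points, $I$ splits into intervals $U$, on each of which a single index $i$ maximizes $c_i-(x-a_i)^2/2$. On such an interval divide the relation by $M_ik_t(a_i,x)$. The other starting points contribute exponentially small terms.

It follows that every determinant of values of the $2n_i$ series $e_j$, $\theta e_j$ at $2n_i$ points of $U$ vanishes to all orders in $t$. These series are thus linearly dependent over $\mathbb C((t))$, which gives a formal relation on $U$.

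So $\theta=B_0/A_0$ is rational on each $U$. Since $\theta$ is smooth, the Taylor series match at the removed points, and $\theta$ is a single non-constant rational function. By (3.3) and (3.5), $W$ is rational on each $U$, and hence on $I$. $\square$

In particular $V$ is rational and has no residues. Let $R$ be the ring of rational functions whose finite poles are among the poles $x_j$ of $V$.

**Lemma 3.2.** *If (H) holds, then $u_m\in R\otimes R$ for every $m$.*

*Proof.* Assume this for all indices below $m$. Integrating (3.2) gives
$$(x-a)^mu_m=f(a,x)+\sum_j\rho_j(a)\big(\log(x-x_j)-\log(a-x_j)\big)$$
with $f\in R\otimes R$ and $\rho_j\in R$. The logarithms and the function $1$ are linearly independent over $\mathbb C(a,x)$. The symmetry of $u_m$ therefore gives $\rho_j(a)=(-1)^{m+1}\rho_j(x)$, so each $\rho_j$ is constant.

Now $\xi_{m+1}-\partial_au_m$ is rational. Hence $\log(x-x_j)$ occurs in $\xi_{m+1}$ with coefficient $m\rho_j(x-a)^{-m-1}$. The formal relation shows that $\xi_{m+1}$ is rational in $x$ for one value of $a$. Thus all $\rho_j$ vanish. Finally $f$ is divisible by $(x-a)^m$, since $u_m$ is smooth. $\square$

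## 4. The singularities of the potential

The coefficients in (3.4) are now known to be rational in $x$. We may therefore expand the relation at any point of the Riemann sphere.

### 4.1 The order of the singularities

We need a special case of Chebyshev's theorem on binomial integrals: for $\gamma\ne0$ and an integer $k$ with $|k|\ge3$,
$$\int(1+\gamma w^k)^{-1/2}\,dw\quad\text{is not algebraic.} \tag{4.1}$$
Indeed, the integral is elementary only if $1/k$ or $1/k-1/2$ is an integer.

**Lemma 4.1.** *If (H) holds, then all poles of $V$ are double, and $V=O(x^2)$ at infinity.*

*Proof.* Simple poles are excluded by Lemma 3.1. We have to exclude two more cases, and in each we assign weights to monomials in $x$ and $t$.

(a) $V\sim cx^{-s}$ at $0$ with $s\ge3$. Here $x$ has weight $1$ and $t$ has weight $s/2$. We have moved the pole to $0$ by a complex translation, so that $a\ne0$. This changes the $e_j$ only by a constant triangular matrix.

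(b) $V\sim cx^s$ at infinity with $s\ge3$. Here $x$ has weight $-1$ and $t$ has weight $s/2-1$.

We will check that no term of $\xi$ has smaller weight than $x$. Let $\eta$ be the part of $\xi$ with the same weight as $x$. Since $t$ has larger weight than $x$, the lowest weight part of $e_j$ is $\eta^j$.

After subtracting a constant, $\theta$ has a leading term proportional to $x^k$ with $k\ne0$. Take the lowest weight part of (3.4) and put $t=1$. We obtain
$$\sum_j(\tilde\beta_j-\tilde\alpha_jx^k)\eta^j=0$$
with constants that are not all zero. So $\eta|_{t=1}$ is algebraic in $x$. We show that this contradicts (4.1), using the heat equation in the form
$$tT_t-T+(x-a)T_x=\tfrac t2T_{xx}+\tfrac12T_x^2-t^2V. \tag{4.2}$$

*Case (a).* The operator $m-1+(x-a)\partial_x$ raises the order of a pole at $0$ by exactly one. By induction in (4.2), $T_m=O(x^{1-sm/2})$. Thus $T$ and $\xi$ have weight at least $1$. The part $S$ of $T$ of weight $1$ satisfies
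$$(a+S_x)^2=a^2+2ct^2x^{-s}.$$
Since $\eta=x+S_a$, differentiation in $a$ gives
$$\eta_x=(1+2ca^{-2}t^2x^{-s})^{-1/2},$$
which contradicts (4.1).

*Case (b).* Let $S\in t^2\mathbb C[x][[t]]$ solve
$$tS_t-S+xS_x=\tfrac12S_x^2-ct^2x^s.$$
It is independent of $a$ and homogeneous of weight $-2$, and it satisfies (4.2) up to terms of weight at least $-1$. For $m\geq2$ the operator $m-1+(x-a)\partial_x$ preserves non-negative degrees. By induction $T-S$ has weight at least $-1$, and hence so has $\xi$.

Put $P=x-a-T_x$. Differentiating (4.2) in $x$ and in $a$ gives
$$tP_t-P+PP_x=\tfrac t2P_{xx}+t^2V',\qquad t\xi_t-\xi+a+P\xi_x=\tfrac t2\xi_{xx}.$$
Let $\Pi=x-S_x$ and $D=t\partial_t+\Pi\partial_x$. The parts of weight $-1$ are
$$D\Pi=\Pi+cst^2x^{s-1},\qquad D\eta=\eta.$$
So $E=\Pi^2-\eta^2-2ct^2x^s$ satisfies $DE=2E$ and vanishes at $t=0$. A lowest term $t^mx^{2+m(s-2)/2}$ of $E$ would be multiplied by $2+ms/2\neq2$ under $D$. Hence $E=0$.

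By homogeneity $(s-2)t\eta_t=2(x\eta_x-\eta)$, so that $D\eta=\eta$ becomes
$$(s-2)\Pi\eta_x=s\eta-2x\eta_x.$$
Put $t=1$, $w=x\eta^{-2/s}$ and $z=\eta^{1-2/s}$. These are algebraic functions of $x$, and they are non-constant because $\eta=x+O(x^2)$. The last identity and $E=0$ give
$$\frac{dw}{dz}=\frac{\Pi}{\eta}=(1+2cw^s)^{1/2},$$
which again contradicts (4.1). $\square$

### 4.2 The monodromy

**Lemma 4.2.** *If (H) holds and $x_0$ is a pole of $V$, then $x_0$ is apparent or $V(x_0+z)\equiv V(x_0-z)$.*

*Proof.* We first construct a formal eigenfunction with rational coefficients. For $x>a$ let
$$\Gamma_m=\int_0^\infty t^me^{-\kappa^2t/2}\,\frac{e^{-(x-a)^2/2t}}{\sqrt{2\pi t}}\,dt=(-\kappa^{-1}\partial_\kappa)^m\frac{e^{-\kappa(x-a)}}\kappa .$$
This is $\kappa^{-m-1}e^{-\kappa(x-a)}$ times a polynomial in $x-a$ and $1/\kappa$. The integral, which also defines $\Gamma_{-1}$, shows that
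$$(\tfrac12\kappa^2-L)(u\Gamma_m)=(mu+(x-a)u')\Gamma_{m-1}-(Lu)\Gamma_m.$$
By (3.2), the series $\Psi=\kappa e^{-\kappa a}\sum_m u_m\Gamma_m$ solves $L\Psi=\frac12\kappa^2\Psi$. By Lemma 3.2,
$$\Psi(x)=e^{-\kappa x}\sum_{j\ge0}y_j(x)\kappa^{-j},\qquad y_0=1,\quad y_j\in R,\quad y_{j+1}'=Ly_j.$$

Take $x_0=0$ and write $V=c/(2x^2)+O(1)$. Then $y_j=O(x^{-j})$, and its coefficient of $x^{-j}$ depends only on $c$. Therefore
$$\Psi(x)\Psi(-x)=\sum_j\big(\delta_jx^{-j}+O(x^{1-j})\big)\kappa^{-j},$$
where the $\delta_j$ can be computed for the potential $c/(2x^2)$. For that potential the product $Y$ satisfies $Y'''=4QY'+2Q'Y$ with $Q=\kappa^2+c/x^2$. This gives $\delta_0=1$ and
$$\delta_{2i+2}=\frac{2i+1}{2i+2}\,\big(i(i+1)-c\big)\,\delta_{2i}. \tag{4.3}$$

Suppose that $V$ is not even. Then $V(x)-V(-x)=vx^{2j-1}+\cdots$ with $v\ne0$ and $j\ge1$. The Wronskian of $\Psi(-x)$ and $\Psi(x)$ has rational coefficients, and its derivative is
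$$2\big(V(x)-V(-x)\big)\Psi(x)\Psi(-x).$$
This series has no residue at $0$. Its coefficient of $\kappa^{-2j}$ gives $\delta_{2j}=0$. By (4.3), $c=h(h+1)$ for an integer $h$ with $0\le h<j$, and $h\ge1$ since $c\neq0$. As $2j-1\ge2h+1$, the pole is apparent. $\square$

## 5. The boundary conditions

### 5.1 An expansion at the boundary

Suppose that $0$ is the left end of $I$, and that $V$ is rational with
$$V(x)=\frac{\nu^2-1/4}{2x^2}+O(1),\qquad x\to0.$$
The number $\nu$ is real because $L$ is bounded above. Let $\chi_0$ be a real solution of $L\chi_0=0$ that satisfies the boundary condition at $0$. We normalize $\chi_0$, choose the sign of $\nu$, and put $\mu=\nu+\frac12$. The Frobenius method leaves two possibilities, with $f_1,f_2$ analytic at $0$.

- *Power case:* $\nu>-1$ and $\chi_0=x^\mu(f_1+x^{-2\nu}f_2)\sim x^\mu$, where $f_2=0$ if $\nu\ge0$.
- *Logarithmic case:* $\nu=0$ and $\chi_0=x^{1/2}(f_1\log(1/x)+f_2)$, with $f_1(0)=1$.

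On a small interval $(0,\delta]$ define
$$Jg(x)=2\chi_0(x)\int_0^x\chi_0(y)^{-2}\int_0^y\chi_0(z)g(z)\,dz\,dy,\qquad \chi_j=J^j\chi_0 .$$
Then $LJg=g$, and $\chi_j\sim C_jx^{2j}\chi_0$ with $C_j>0$. Since $J(x^{2j}\chi_0)\le C(j+1)^{-2}x^{2j+2}\chi_0$, we have
$$|J^jg|\le \chi_0\,\frac{(Cx^2)^j}{j!^2}\,\sup_{(0,\delta]}|g/\chi_0|. \tag{5.1}$$
Let $\mathcal R$ be the union over $s>0$ of the ranges of $e^{sL}$ on $L^2(I)$.

**Lemma 5.1.** *Every $f\in\mathcal R$ has an expansion $f=\sum_{j\ge0}c_j\chi_j$ near $0$, with $|c_j|\le C^{j+1}j!$. If $f\ne0$, then some $c_j\ne0$. If $L$ is of Laguerre type, then $x^{-\mu}f$ is even and analytic near $0$.*

*Proof.* For $f$ in the domain of $L$, the Wronskian of $\chi_0$ and $f$ tends to zero at $0$. Hence
$$(f/\chi_0)'=2\chi_0^{-2}\int_0^x\chi_0\,Lf. \tag{5.2}$$
By Cauchy-Schwarz, $f/\chi_0=O(x^{-\alpha_0})$ with $\alpha_0=\max(\mu-1,0)$. If $Lf/\chi_0=O(x^{-\alpha})$ with $0\le\alpha\le\alpha_0$, then (5.2) gives $f/\chi_0=O(x^{-\max(\alpha-1,0)})$. After a fixed number $M$ of steps we find, for $f$ in the domain of $L^M$,
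$$\sup_{(0,\delta]}|f/\chi_0|\le C\sum_{i\le M}\|L^if\|.$$

For $f\in\mathcal R$ the spectral theorem now gives $\sup|L^jf/\chi_0|\le C^{j+1}j!$. By (5.2),
$$L^jf=c_j\chi_0+JL^{j+1}f,\qquad c_j=\lim_{x\to0}L^jf/\chi_0.$$
We iterate this identity. The remainder tends to zero by (5.1), which proves the expansion. Since $V$ is analytic on $I$, so is $f$. Thus $f=0$ if all $c_j$ vanish.

For Laguerre type, the functions $\chi_j/\chi_0$ are even and holomorphic in a fixed disk. Integration along rays gives the bound (5.1) there, so the series converges uniformly in the disk. $\square$

We call the least $j$ with $c_j\ne0$ the *order* of $f$.

**Lemma 5.2.** *If (H) holds and $0$ is the left end of $I$, then the power case occurs, and $V$, $\theta$ and $x^{-\mu}\chi_0$ are even.*

*Proof.* By Lemmas 3.1 and 4.1, $V$ has the form assumed above. For every $t$, (H) gives a non-zero $f_t\in F_t$ with $\theta f_t\in F_t$.

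The functions $f_t$ are linearly independent. Indeed, each is $e^{tL}$ applied to a distribution with finite support. In a linear relation we could cancel $e^{tL}$ for the least $t$ that occurs, and conclude that such a distribution is smooth. So the space
$$\mathcal E=\{f\in\mathcal R:\theta f\in\mathcal R\}$$
has infinite dimension. By Lemma 5.1 it contains functions of arbitrarily large order.

Subtract a constant from $\theta$ so that it has a zero or a pole at $0$. Comparing $f$ with $\theta f$ shows that, after scaling, $\theta=x^{2k}(1+O(x))$ with an integer $k\ne0$. If $f\in\mathcal E$ has order $j$, then $\theta f$ has order $j+k$.

In the logarithmic case, $L\chi_j=\chi_{j-1}$ gives
$$\chi_j=C_jx^{2j+1/2}\big(\log(1/x)+\varepsilon_j+o(1)\big),\qquad \varepsilon_j=\varepsilon_{j-1}+1/j.$$
Comparing $f$ with $\theta f$ gives $\varepsilon_{j+k}=\varepsilon_j$, which is impossible.

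In the power case, suppose that an exponent other than an even integer occurs in one of $2x^2V$, $x^{-\mu}\chi_0$ and $x^{-2k}\theta$. Let $\sigma>0$ be the least such exponent, and let $v$, $\varepsilon_0$, $\vartheta$ be the three coefficients of $x^\sigma$. Termwise integration gives
$$\chi_j=C_jx^{\mu+2j}\big(E_j(x^2)+\varepsilon_jx^\sigma+o(x^\sigma)\big),$$
where $E_j$ is a polynomial with $E_j(0)=1$. Comparing $f$ with $\theta f$, we get
$$\varepsilon_{j+k}=\varepsilon_j+\vartheta\quad\text{for infinitely many }j. \tag{5.3}$$
Put $\Lambda(z)=z(z+2\nu)$. The equations $L\chi_0=0$ and $L\chi_j=\chi_{j-1}$ give
$$\Lambda(\sigma)\varepsilon_0=v,\qquad \Lambda(2j+\sigma)\varepsilon_j=\Lambda(2j)\varepsilon_{j-1}+v. \tag{5.4}$$

If $\varepsilon_0=0$, then $v$, all $\varepsilon_j$ and $\vartheta$ vanish, contrary to the choice of $\sigma$. So $\varepsilon_0\ne0$. If $v=0$, then $\Lambda(\sigma)=0$. If $v\neq0$, then $\sigma\ge3$ and $\Lambda(\sigma)>0$.

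By (5.4), $\varepsilon_j/\varepsilon_0$ is a convex combination, with positive weights, of $\varepsilon_{j-1}/\varepsilon_0$ and
$$\lambda_j=\frac{\Lambda(\sigma)}{4j\sigma+\Lambda(\sigma)},\qquad 1>\lambda_1\ge\lambda_2\ge\dots\ge0.$$
By induction $\varepsilon_{j-1}/\varepsilon_0>\varepsilon_j/\varepsilon_0>\lambda_j$. So the sequence $\varepsilon_j$ converges, and (5.3) forces $\vartheta=0$. But then (5.3) contradicts strict monotonicity. $\square$

### 5.2 The classification

We can now prove the main result.

**Theorem 5.3.** *Let $L$ be as in section 2.1. Suppose that, for one normal configuration and one smooth non-constant $\theta$, we have $N(\theta,t)<2n$ on a set of times with an accumulation point in $(0,1)$. Then $L$ is of Hermite type or of Laguerre type. Moreover $\theta$ is rational, and for Laguerre type it is even.*

*Proof.* By Lemma 2.1 and analyticity in $t$, (H) holds, possibly after interchanging the starting points and the endpoints. By Lemmas 3.1 and 4.1, $\theta$ and $V$ are rational and $V=O(x^2)$. Note that a non-constant rational function cannot be symmetric about two points, since it would be periodic.

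If $I=\mathbb R$, the poles of $V$ are not real. If $V$ were symmetric about one of them, it would also be symmetric about its conjugate. So all poles are apparent by Lemma 4.2.

If $I\ne\mathbb R$, then $\theta$ and $V$ are symmetric about every finite end of $I$ by Lemma 5.2. There is thus only one such end, and we take it to be $0$. All other poles are apparent by Lemma 4.2, and Lemma 5.2 gives the boundary condition. $\square$

## 6. The Christoffel-Darboux formula

In this section $L$ is of Hermite or Laguerre type. For any multiplicities, generic configurations are then normal. Indeed, the pairing of $F_t$ and $G_t$ has as determinant the confluent interpolation determinant, at the points $a_i$, of the $n$ independent analytic functions $\partial_b^jk_1(\cdot,b_i)$. Its leading term as the $a_i$ merge is a non-zero multiple of their Wronskian, so it does not vanish identically.

### 6.1 Multiple orthogonal polynomials of mixed type

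Let $x_j$ be the non-real poles of $V$, with indices $h_j$. Define a real polynomial $\theta_0$, up to a constant, by
$$\theta_0'=\prod_j(x-x_j)^{2h_j-1}\qquad\text{or}\qquad\theta_0'=x\prod_j(x-x_j)^{2h_j-1},$$
for Hermite and Laguerre type respectively. It is increasing on $I$, and even in the second case. Let $r=\deg\theta_0$.

**Theorem 6.1.** *For every configuration and every $t\in(0,1)$, the space $F_t$ has the basis*
$$\theta_0^{\,l}\,w_{i,j},\qquad w_{i,j}=\partial_a^jk_t(a_i,\cdot),\qquad 0\le j<r,\quad l\geq 0,\quad j+lr<n_i,$$
*and similarly for $G_t$. If the configuration is normal, then*
$$N(\theta_0,t)=\sum_{i=1}^p\min(n_i,r)+\sum_{i=1}^q\min(m_i,r)\le r(p+q).$$

Thus in the variable $\theta_0$ the two spaces are of the mixed type of [6]. There are at most $rp$ and $rq$ weights, which do not depend on $n$ and may change sign.

*Proof.* Let $\mathcal D$ be the span of the differential operators $\operatorname{ad}_L^k\theta_0$, $k\ge0$. We first show that every non-zero $D\in\mathcal D$ has a polynomial leading coefficient.

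At an apparent pole $x_j$, with $z=x-x_j$ and $h=h_j$, we use the invariant space of Chalykh's method [3],
$$\mathcal Q=z^{-h}\mathbb C[[z^2]]\oplus z^{h+1}\mathbb C[[z^2]].$$
Both $L$ and $\theta_0$ preserve $\mathcal Q$, and $z^h\mathbb C[[z]]\subset\mathcal Q\subset z^{-h}\mathbb C[[z]]$. So for every $k$ the operator $z^hD^kz^h$ preserves $\mathbb C[[z]]$, and hence has regular coefficients. Taking $k>2h$, we see that the leading coefficient of $D$ is regular at $x_j$.

At $0$, for Laguerre type, consider the operators $\sum_i(f_i+g_i\partial)L^i$ with $f_i$ even, $g_i$ odd, and both holomorphic at $0$. They have regular leading coefficients. They are stable under $\operatorname{ad}_L$, because
$$[L,f]=f'\partial+\tfrac12f'',\qquad [L,g\partial]=2g'L+\tfrac12g''\partial+(2g'V+gV'),$$
and the pole in the last term cancels. This proves the claim.

Give $f(x)\partial^j$ the degree $j+\deg f$. Since $V=O(x^2)$, $\operatorname{ad}_L$ does not raise degrees. If $D\in\mathcal D$ has order $j$, its leading coefficient is therefore a polynomial of degree at most $r-j$. So $\mathcal D$ is finite-dimensional and consists of operators of order at most $r$. Put
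$$D_t=\exp(-t\operatorname{ad}_L)\theta_0\in\mathcal D.$$

Write $V=\frac12\omega^2x^2+O(x)$, with $\omega\ge0$ by semiboundedness. On symbols of degree $r$ in $(x,\zeta)$, $\operatorname{ad}_L$ acts as $\zeta\partial_x+\omega^2x\partial_\zeta$. The top symbol of $D_t$ is thus a non-zero multiple of
$$\Big(x\cosh\omega t-\zeta\,\frac{\sinh\omega t}{\omega}\Big)^r,$$
where the quotient is $t$ if $\omega=0$. For $t>0$ the coefficient of $\partial^r$ in $D_t$ is a non-zero constant.

Next we prove that
$$\theta_0e^{tL}f=e^{tL}D_tf,\qquad f\in C_c^\infty(I). \tag{6.1}$$
Let $\mathcal S$ consist of the smooth functions that decay rapidly at infinity with all derivatives. For Laguerre type we also require them to be $x^\mu$ times an even analytic function near $0$. Both $L$ and $\theta_0$ preserve $\mathcal S$, and $L$ is symmetric on it.

The Gaussian off-diagonal $L^2$ estimate [4] shows that $x^Me^{sL}L^jf$ is bounded in $L^2$ for $0\le s\le t$, for all $M$ and $j$. Together with Lemma 5.1 this gives $e^{sL}f\in\mathcal S$ for $s>0$. It also shows that, for $g\in C_c^\infty(I)$,
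$$\Phi(s)=\langle\theta_0e^{sL}f,e^{(t-s)L}g\rangle$$
is smooth on $[0,t]$. Integration by parts gives
$$\Phi^{(k)}(s)=\big\langle((-\operatorname{ad}_L)^k\theta_0)\,e^{sL}f,\;e^{(t-s)L}g\big\rangle.$$
Hence $\Phi(s)$ and $\langle D_sf,e^{tL}g\rangle$ both solve the constant coefficient equation given by the characteristic polynomial of $-\operatorname{ad}_L$ on $\mathcal D$. They have the same derivatives at $s=0$, so they agree at $s=t$. This is (6.1).

In terms of kernels, with $D_t^*$ the formal transpose,
$$\theta_0(x)k_t(a,x)=D_t^*(a,\partial_a)k_t(a,x).$$
So $\theta_0^{\,l}w_{i,j}$ is a non-zero multiple of $\partial_a^{j+lr}k_t(a_i,\cdot)$ plus lower derivatives. This gives the basis, and also $d(F_t)=\sum_i\min(n_i,r)$. The same holds for $G_t$, and Lemma 2.1 completes the proof. $\square$

### 6.2 The shortest formula

Let $\ell$ be the number of distinct poles of $V$, where for Laguerre type the origin is always counted. Put $\rho=1+\lceil\ell/2\rceil$.

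**Theorem 6.2.** *For every normal configuration and every smooth non-constant $\theta$,*
$$N(\theta,t)\ge\sum_{i=1}^p\min(n_i,\rho)+\sum_{i=1}^q\min(m_i,\rho) \tag{6.2}$$
*outside a discrete subset of $(0,1)$.*

*If $L$ is of Hermite type and all poles have index $1$, then the bound is attained. More precisely, there is a complex rational function $\theta$ of degree $\rho$ for which $N(\theta,t)$ is at most the right side of (6.2), for all normal configurations and all $t\in(0,1)$.*

*Proof.* By Theorem 5.3 we may assume that $\theta=B/A$ with coprime polynomials of maximal degree $k\geq1$, and that $\theta$ is even for Laguerre type.

Fix $a=a_i$. Let the series $e_j,\theta e_j$ with $j<n_i$ have rank $n_i+\delta_i$ over $\mathbb C((t))$, and suppose that $\delta_i<n_i$. Their relations over $\mathbb C[[t]]$ form a saturated module of rank $n_i-\delta_i$. So the pairs $(A_0,B_0)$ form a complex vector space of that dimension.

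Each pair is $(CA,CB)$ with a polynomial $C$ of degree at most $n_i-1-k$. By eliminating leading coefficients we find one with $0\le\deg C\le\delta_i-k$. By (3.5),
$$(AB'-A'B)\,C\,\xi_2=BA_2-AB_2.$$
The right side is a polynomial, while $\xi_2$ has a pole at every pole of $V$. For Laguerre type $AB'-A'B$ also vanishes at $0$. Therefore
$$\ell\le\deg(AB'-A'B)+\delta_i-k\le k+\delta_i-2\le2\delta_i-2. \tag{6.3}$$
In all cases, then, $\delta_i\ge\min(n_i,\rho)$.

For each $i$ choose $n_i+\delta_i$ of these series, and as many points close to $a_i$, so that the determinant of values is a non-zero formal series. Evaluate the corresponding functions of $F_t+\theta F_t$ at all chosen points, and divide the values at a point $x$ near $a_i$ by $k_t(a_i,x)$.

As $t\to0$, the off-diagonal blocks are exponentially small. The diagonal blocks are bounded, and their determinants are bounded below in modulus by powers of $t$. Hence $d(F_t)\ge\sum_i\delta_i$ for small $t$, and so outside a discrete set. The same holds for $G_t$, and (6.2) follows from Lemma 2.1.

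Now let $L$ be of Hermite type with all indices equal to $1$. If $\ell=0$ we take $\theta=x$. Otherwise, by Lemma 7.1 below, $V$ has the form (7.1), where $\tau$ has $\ell=2\rho-2$ simple zeros. Pupasov-Maksimov's formula [19] (see also [17]) states that
$$k_t(a,x)=k^0_t(a,x)\,\frac{P_t(a,x)}{\tau(a)\tau(x)},$$
where $k_t^0$ is the Mehler kernel for $\frac12\omega^2x^2$ and $P_t$ is a polynomial in $a$ and $x$.

The two potentials differ by a bounded function. By the Feynman-Kac formula $k_t/k_t^0$ is bounded above and away from zero, so $P_t$ has degree exactly $\ell$ in $x$. Consequently, for fixed $a$ and $t$,
$$\partial_a^jk_t=k_t^0\,p_j/\tau,\qquad\deg p_j=\ell+j.$$

Let $\mathcal M$ be the space of polynomials $f$ such that $k_t^0f/\tau$ has no constant term in its Laurent series at any zero $x_i$ of $\tau$. These are $\ell$ independent conditions, of the form $f'(x_i)=c_if(x_i)$. Every $p_j$ lies in $\mathcal M$, since a constant term would produce a double pole on only one side of the heat equation. Comparing codimensions, we see that the $p_j$ span $\mathcal M$. The part of $F_t$ that belongs to $a=a_i$ is therefore
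$$\{k_t^0f/\tau: f\in\mathcal M,\ \deg f<\ell+n_i\}. \tag{6.4}$$

Every polynomial of degree $2\rho-2$ is the Wronskian of two complex polynomials of degree at most $\rho$, by surjectivity of the Wronski map [9]. So $\tau=AB'-A'B$. The polynomials $A$ and $B$ are coprime, because $\tau$ has simple zeros. After a generic complex change of basis in their span, $A$ has degree $\rho$ and does not vanish on $\mathbb R$ or at the zeros of $\tau$.

Then $\theta=B/A$ is smooth and bounded on $\mathbb R$, and $\theta'(x_i)=0$. If $f\in\mathcal M$ is divisible by $A$, then $\theta f\in\mathcal M$ and $\deg\theta f\le\deg f$. So $\theta$ maps a subspace of (6.4) of codimension at most $\rho$ into (6.4). Hence $d(F_t)\le\sum_i\min(n_i,\rho)$. The same holds for $G_t$, and Lemma 2.1 applies. $\square$

**Remark 6.3.** For a polynomial $\theta$, the first inequality in (6.3) gives $\delta_i\ge\ell+1$ whenever $\delta_i<n_i$. In the case of equality in Theorem 6.2, a rational variable thus roughly halves the formula when $\ell$ and the multiplicities are large.

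The first example is $V=\frac12x^2-(\log(2x^2+1))''$. Polynomial variables need $3(p+q)$ terms at generic times when all multiplicities are at least $3$. The variable
$$\theta(x)=\frac{x}{2x^2+ix-1}$$
needs only $2(p+q)$.

## 7. Non-intersecting diffusions

Consider a time-homogeneous diffusion on an interval, with smooth drift and smooth positive diffusion coefficient. At accessible ends we allow killing, instantaneous reflection and elastic reflection.

In a suitable coordinate the generator is $\frac12\partial^2+\beta\partial$. Conjugation by $\exp\int\beta$ turns it into an operator $L$ as in section 2.1, with $V=\frac12(\beta'+\beta^2)$. The conjugating factors cancel in the Karlin-McGregor formula [14]. For a normal configuration, the confluent limit of the non-intersecting bridges is therefore, at time $t$, the determinantal process with kernel $K_t$.

On the real line the operators can be listed by means of known results.

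**Lemma 7.1.** *An operator of Hermite type has constant potential or, after a translation,*
$$V=\tfrac12\omega^2x^2-(\log\tau)''+\text{const},\qquad \tau(x)=\operatorname{Wr}(H_{k_1},\dots,H_{k_{2s}})(\sqrt\omega\,x). \tag{7.1}$$
*Here $\omega>0$, $s\ge0$, the $H_k$ are Hermite polynomials, $0<k_1<\dots<k_{2s}$, and $k_{2i}=k_{2i-1}+1$. All these operators are of Hermite type.*

*Proof.* By semiboundedness, the polynomial part of $V$ is a constant $C$ or a quadratic with positive leading coefficient. In the first case $(V-C)^2$ has no residues, since the poles are apparent. So $\int_{\mathbb R}(V-C)^2\,dx=0$ and $V=C$.

In the second case, Oblomkov's theorem [18] says that the rational potentials with only apparent poles are exactly those given by Wronskians of Hermite polynomials. By the Krein-Adler theorem [1, 15], the ones without real poles are those in (7.1). See also [10]. $\square$

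**Corollary 7.2.** *A diffusion with $I=\mathbb R$ has $N(\theta,t)<2n$ on an interval of times, for some normal configuration and some smooth non-constant $\theta$, if and only if $V$ is constant or of the form (7.1).*

*Proof.* Combine Theorems 5.3 and 6.1 with Lemma 7.1. $\square$

The bridges in question are those of Brownian motion, of the Ornstein-Uhlenbeck process, and of the exceptional Hermite diffusions of [17]. The count $p+q$ of Daems and Kuijlaars singles out the first two.

**Corollary 7.3.** *Suppose that $N(\theta,t)\le p+q$ on an interval of times, for one smooth non-constant $\theta$ and one normal configuration with at least one multiple point. Then the paths are Brownian or Ornstein-Uhlenbeck bridges in the coordinate $x$.*

*Proof.* Since $p+q<2n$, Theorem 5.3 applies. Then (6.2) forces $\rho=1$, that is, $\ell=0$. So $L$ is of Hermite type and $V$ has no poles. $\square$

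Theorem 5.3 also rules out familiar models with explicit transition densities. Among them are Brownian motion between two walls, Brownian motion on a half-line with a Robin condition other than Dirichlet or Neumann, and the Jacobi diffusions. For these, every normal configuration and every smooth non-constant $\theta$ require all $2n$ terms outside a discrete set of times.

We have not treated starting points on the boundary, or variables $\theta$ that depend on time. For poles of higher index, and for Laguerre type with non-real poles, Theorems 6.1 and 6.2 place the least number of terms per point between $\rho$ and $r$, but do not determine it. For the Laguerre Wronskian potentials that arise in the latter case, see [5].
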